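# Neuron Complexity of Kernel Networks for Estimating Conditional Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of neurons needed by a normalized Gaussian kernel network with a common bandwidth is determined up to logarithmic factors. The conditional distribution function is assumed to be Hölder smooth of order $s$ in $d$ explanatory variables and continuous in the explained variable. In the worst case, uniform error $\varepsilon$ on a cube requires on the order of $\varepsilon^{-1-d/s_*}$ neurons, where $s_*=\min\{s,3s/(s+1)\}$, however the parameters are set. Up to logarithmic factors, this bound is attained with positive weights for all $d$ and $s$, and with equal weights when $d(s-2)\le 3s$. For $m$ independent observations with uniform design, it follows that the standard nonparametric rate can be kept with $O(m^{1-\delta})$ neurons, for some $\delta>0$, if and only if $d(s-2)<3s$.**

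***Index Terms*—Conditional distributions, data compression, kernel estimation, lower bounds, mixtures of experts, neural networks.**

## I. INTRODUCTION

A kernel estimator becomes a neural network when each observation is assigned a neuron. Such a network is as large as its training set, which is a drawback whenever it must be stored or transmitted. Schioler and Kulczycki [1] constructed a network of this kind for conditional distribution functions and proved its consistency. Their smoothness condition concerns only the explanatory variable. They also introduced a compressed network with far fewer neurons than observations, intended to have comparable statistical accuracy, but they did not analyze it. The purpose of this paper is to find out how far that compression can be taken by any training method.

The compressed network is a mixture of experts whose experts do not depend on the input. Denseness results for such mixtures are given in [2], and upper bounds on their Kullback–Leibler error in [3]. For exponential-family targets, $n$ generalized linear experts achieve Hellinger error $O(n^{-2/d})$ [4], and polynomial experts achieve higher orders [5]. For real-valued functions of smoothness $s$, where the outputs are unconstrained, the full rate $n^{-s/d}$ is obtained in [6].

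The closest statistical work concerns unconditional densities. It is shown in [7] that about $m^{(s+d)/(2s+d)}$ equally weighted points out of $m$ preserve the minimax rate when the kernel may change sign, and lower bounds are given there in dimension one. Kernel regression is compressed to $\sqrt m$ points in [8], for $s\le1$ and at a slower rate. Compression through conditional mean embeddings is studied in [9]. None of these works gives matching bounds on the size of a network for conditional distributions.

Such bounds are proved here for the uniform error, up to logarithmic factors. For $s\le 2$ they have the exponent suggested by counting parameters. For $s>2$ they do not: conditional probabilities that touch zero force all neurons to be narrow, and the smoothness $s$ is replaced by $3s/(s+1)$, which is always less than three. The lower bound holds for all networks with linear softmax gates and unimodal outputs that do not depend on the input. It is attained by the equal-weight network of [1] when $d(s-2)\le3s$, and with positive weights in all cases.

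Section II fixes the notation, and Section III relates the error criterion to the applications in [1]. The theorems are stated in Section IV and illustrated in Section V. Their proofs are in the Appendixes.

## II. MATHEMATICAL PRELIMINARIES

Let $d\ge1$, $s>0$, $r=\lceil s\rceil-1$, and $I=[0,1]^d$. The class $\mathcal F_s$ consists of the functions $F(y|x)$ on $\mathbb R\times\mathbb R^d$ that satisfy the following conditions.

1) For every $x$, $F(\cdot|x)$ is a continuous distribution function.
2) For every $y$, the partial derivatives of $F(y|\cdot)$ of orders $1,\dots,r$ are bounded by 1 in absolute value. Those of order $r$ (the function itself if $r=0$) are Hölder continuous with exponent $s-r$ and constant 1.

No modulus of continuity in $y$ is prescribed. Errors are measured by

$$\|G-F\|=\sup_{x\in I,\;y\in\mathbb R}|G(y|x)-F(y|x)|. \tag{1}$$

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $s$ and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. Throughout, $\varepsilon>0$ is sufficiently small in terms of $d$ and $s$, and

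$$\Lambda=\log(1/\varepsilon),\qquad s_*=\min\Big\{s,\frac{3s}{s+1}\Big\}. \tag{2}$$

The closed ball of radius $t$ about the origin is $B_t$. Three known results will be used.

*John's theorem* [10]: Every convex body $\sigma\subset\mathbb R^d$ satisfies $B_1\subset\sigma\subset B_d$ in suitable affine coordinates.

*Lukács' theorem* [11, Theorem 1.21.1]: A polynomial of degree at most $2r$ that is nonnegative on $[-a,a]$ equals $U_1(t)^2+(a^2-t^2)U_2(t)^2$ for real polynomials $U_1,U_2$ of degree at most $r$.

*Discrepancy theorem* [12, Theorem 1]: For every probability measure on $[0,1]^D$ and every $N\ge1$, there are $N$ points whose empirical measure differs from it by at most $63\sqrt D\,(2+\log_2N)^{(3D+1)/2}/N$ on every axis-parallel box with a vertex at the origin.

## III. APPLICATIONS

In this section $G(\cdot|x)$ is a continuous, strictly increasing distribution function.

### A. Quantile Decisions

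In the control problem of [1], the optimal decision is a conditional quantile whose order $\alpha$ is determined by the loss function. If the quantile $q_\alpha(x)$ is computed from $G$, its true order is $F(q_\alpha(x)|x)$. The supremum of its deviation from $\alpha$, over $\alpha\in(0,1)$ and $x\in I$, equals (1).

### B. Signal Processing

The coder of [1] sends a quantized value of $G(Y|X)$, which should be uniformly distributed whatever the preceding data $X$. The largest Kolmogorov distance between its conditional law and the uniform law is again (1). When the network is sent to the receiver in advance, its size determines how many parameters must be transmitted.

## IV. THE SIZE OF NETWORKS FOR CONDITIONAL DISTRIBUTIONS

### A. Kernel Networks

Let $S(t)=1/(1+e^{-t})$. A *weighted kernel network* with $n$ neurons is a function

$$G(y|x)=\frac{\sum_{j=1}^n c_j\,e^{-|x-x_j|^2/2h^2}\,S\big((y-y_j)/h\big)}{\sum_{j=1}^n c_j\,e^{-|x-x_j|^2/2h^2}} \tag{3}$$

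with arbitrary $x_j\in\mathbb R^d$, $y_j\in\mathbb R$, $c_j>0$, and $h>0$. If all $c_j=1$, it is an *equal-weight network*. This is the compressed estimator of [1], up to notation and an offset that can be absorbed into the $y_j$.

Cancelling $e^{-|x|^2/2h^2}$ shows that (3) is a special case of the *gated network*

$$G(y|x)=\sum_{j=1}^n g_j(x)S_j(y),\qquad g_j(x)=\frac{e^{a_j\cdot x+b_j}}{\sum_l e^{a_l\cdot x+b_l}}. \tag{4}$$

Here each $S_j$ is a unimodal distribution function, i.e., convex to the left of some mode and concave to the right. Logistic or Gaussian outputs with individual locations and scales are included.

### B. Approximation

The logarithm of any probability produced by (4), plus the logarithm of the common denominator, is convex in $x$. A probability that vanishes quadratically has a strongly concave logarithm on each side of its zero. The denominator must compensate for this, and in doing so it narrows every gate.

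Consider $K$ probabilities of the form $\lambda\sin^2$, with period $H\asymp\lambda^{1/s}$ and zeros interlaced at spacing $w=H/K$. They fit into one distribution if $K\lambda\le c$, and their zeros are visible at distance $w$ if $\lambda/K^2\ge C\varepsilon$. Balancing these conditions gives $K\asymp\varepsilon^{-1/3}$ and $w\asymp\varepsilon^{(s+1)/3s}$. This motivates the following theorem, which is proved in Appendix A.

***Theorem 1:*** For all $d\ge 1$, $s>0$, and small $\varepsilon$, there is $F\in\mathcal F_s$ such that every gated network with $\|G-F\|\le\varepsilon$ has

$$n\ge c\,\varepsilon^{-1-d/s_*}. \tag{5}$$

If the $S_j$ are allowed to be arbitrary distribution functions, then $n\ge c\,\varepsilon^{-d/s_*}$.

No bound on the magnitude or precision of the parameters is assumed. For comparison, $C\varepsilon^{-1-d/s}$ real numbers describe any $F\in\mathcal F_s$ to within $C\varepsilon$. On each cube of side $\varepsilon^{1/s}$, it suffices to record $\lceil1/\varepsilon\rceil$ quantiles of the averaged distribution and the Taylor polynomials of $F(y|\cdot)$ at those quantiles; see (12). For $s>2$, the excess in (5) is therefore a cost of the architecture.

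The next theorem, proved in Appendix B, shows that the exponent is exact.

***Theorem 2:*** For all $d\ge1$, $s>0$, $F\in\mathcal F_s$, and small $\varepsilon$, there is a weighted kernel network with $\|G-F\|\le\varepsilon$ and

$$n\le\Lambda^C\,\varepsilon^{-1-d/s_*}. \tag{6}$$

If $d(s-2)\le3s$, it can be taken to be an equal-weight network.

The last condition holds for all $s$ when $d\le3$, and for all $d$ when $s\le2$. The equal-weight construction uses a very small bandwidth and places the centers in clusters of diameter $O(h^2)$. Each cluster then reproduces local polynomial approximations of $F$.

### C. Data Compression

Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent, with $X_i$ uniform on $I$ and with conditional distribution function $F\in\mathcal F_s$. The optimal uniform rate for estimating a single regression function of smoothness $s$ is [13]

$$\varepsilon_m=(\log m/m)^{s/(2s+d)}.$$

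A training rule producing a network $\hat G_m$ is said to have *full accuracy* if $\sup_{F\in\mathcal F_s}E\|\hat G_m-F\|=O(\varepsilon_m)$. Put

$$\gamma=\frac{s+d\max\{1,(s+1)/3\}}{2s+d}. \tag{7}$$

The following theorem is proved in Appendix C.

***Theorem 3:*** In this model, the following statements hold.

1) If a rule has full accuracy and produces gated networks with at most $n_m$ neurons, then $\liminf_{m\to\infty} n_m(\log m/m)^\gamma>0$.
2) If $d(s-2)\le3s$, some rule has full accuracy and produces equal-weight networks with at most $m^\gamma(\log m)^C$ neurons for all large $m$.

Consequently, for each of the three network classes, full accuracy is possible with $O(m^{1-\delta})$ neurons for some $\delta>0$ if and only if

$$d(s-2)<3s. \tag{8}$$

If $d(s-2)>3s$, full accuracy is impossible even with $m$ neurons.

## V. EXAMPLE

The targets in Theorem 1 depend on $\varepsilon$, but the limitation to order three is already visible for one fixed target. Define a conditional density on $[0,d)$ by

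$$f(y|x)=\frac2d\sin^2\pi(y-x_i),\qquad i-1\le y<i,\quad i=1,\dots,d, \tag{9}$$

where $x_i$ is the $i$th coordinate of $x$. It is a trigonometric polynomial in $x$. For $d=1$ it is the transition density of a random walk modulo one.

*Every network (4), even with arbitrary distribution functions $S_j$, has error at least $cn^{-3/d}$ for this target.*

To see this, suppose the error is at most a small $\varepsilon$, and let $w=C\varepsilon^{1/3}$ with $C$ large. The points of $[i-1,i)$ within $w/2$ of $kw$ modulo one form at most two intervals. When $|x_i-kw|$ equals $0$, $w$, and $2w$, their conditional probability is respectively $1$, $13$, and $49$ times $(\pi^2w^3/6d)(1+O(w^2))$. The network reproduces these values to within $4\varepsilon$. Since $49/13^2<1/3$, Lemma 1 of Appendix A applies, and $1=\sum_j\int_Ig_j\le Cnw^d$. Hence $\varepsilon\ge cn^{-3/d}$.

Table I lists some values of (7). Beyond $s=2$, additional smoothness increases the number of neurons needed for full accuracy.

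**TABLE I. The exponent $\gamma$**

| | $s=1$ | $s=2$ | $s=4$ | $s=8$ | $s\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | 2/3 | 3/5 | 17/27 | 11/17 | 2/3 |
| $d=3$ | 4/5 | 5/7 | 9/11 | 17/19 | 1 |
| $d=6$ | 7/8 | 4/5 | 1 | 13/11 | 3/2 |

## VI. CONCLUSION

The worst-case size of a weighted kernel network approximating $\mathcal F_s$ uniformly has been found up to logarithmic factors. The effective order of smoothness is $\min\{s,3s/(s+1)\}$. For independent data with uniform design, (8) states exactly when the network of [1] can be compressed by a power of the sample size with full accuracy.

Whether equal weights attain (6) when $d(s-2)>3s$ is left open; criterion (8) does not depend on the answer. The upper bounds count neurons and make no claim about training time or numerical precision. The lower bounds do not cover gates with individual bandwidths or outputs that depend on $x$.

## APPENDIX A: PROOF OF THEOREM 1

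In this appendix $x_i$ denotes a coordinate of $x$.

***Lemma 1:*** Let $g_j$ be the gates in (4), and let $w>0$. Suppose that for each coordinate $i$ and each integer $k$ there is a nonzero function $q=\sum_jv_jg_j$, with all $v_j\ge0$, such that

$$q(x)\,q(x+2wu)\le\tfrac13\,q(x+wu)^2 \tag{10}$$

whenever $x,x+2wu\in I$, $x_i=kw$, and $|u_i|=1$. Then for every $j$

$$\int_Ig_j\le Cw^d\max_Ig_j. \tag{11}$$

*Proof:* Let $\Psi(x)=\log\sum_le^{a_l\cdot x+b_l}$. The function $\Psi+\log q$ is convex, being the logarithm of a positive sum of exponentials. By (10), the second difference of $\Psi$ over each of the stated triples is at least $\log3>1$. The same holds for $-\log g_j$, which differs from $\Psi$ by an affine function.

Let $x^*$ maximize $g_j$ on $I$. Take $x\in I$ with $\ell=\|x-x^*\|_\infty\ge3w$, put $u=(x-x^*)/\ell$, and choose $i$ with $|u_i|=1$. The function

$$\psi(t)=\log g_j(x^*)-\log g_j(x^*+tu),\qquad 0\le t\le\ell,$$

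is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing. Choose $t_0\in[0,w)$ with $x_i^*+t_0u_i\in w\mathbb Z$. Then

$$1\le\psi(t_0)-2\psi(t_0+w)+\psi(t_0+2w)\le\psi(3w).$$

Convexity gives $\psi(\ell)\ge\ell/3w$. Thus $g_j(x)\le g_j(x^*)\exp(1-\|x-x^*\|_\infty/3w)$ on all of $I$, and integration proves (11). ∎

To construct the target, let $K=2$ if $s\le2$ and $K=\lfloor(15d\varepsilon)^{-1/3}\rfloor$ if $s>2$. Put

$$\lambda=\frac{30\varepsilon}{\sin^2(\pi/K)},\qquad H=C_0\lambda^{1/s},\qquad w=\frac HK,\qquad J=\Big\lfloor\frac1{20\varepsilon}\Big\rfloor.$$

Since $\sin(\pi/K)\ge2/K$, one has $dK\lambda\le1/2$. Also $H\le1$ for small $\varepsilon$, and $w\asymp\varepsilon^{1/s_*}$.

Form a list of probabilities as follows. For each $i=1,\dots,d$ and $k=0,\dots,K-1$, include the two consecutive entries

$$\lambda\sin^2\frac{\pi(x_i-kw)}H,\qquad\lambda\cos^2\frac{\pi(x_i-kw)}H.$$

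Then append $J$ constant entries $(1-dK\lambda)/J$, each of which lies in $[10\varepsilon,21\varepsilon]$. Let $F(\cdot|x)$ spread the $l$th entry uniformly over $E_l=(l,l+\varepsilon/4]$.

For each $y$, $F(y|\cdot)$ is a constant plus a multiple, between 0 and 1, of a single sine entry. The derivatives and Hölder constants in the definition of $\mathcal F_s$ are therefore at most $C\lambda H^{-s}$. Hence $F\in\mathcal F_s$ for a sufficiently large $C_0=C_0(d,s)$.

Suppose $\|G-F\|\le\varepsilon$. The mass that $G(\cdot|x)$ gives to $E_l$ is $q_l(x)=\sum_jv_{jl}g_j(x)$, where $v_{jl}\ge0$ is the mass given by $S_j$. On $I$, it is within $2\varepsilon$ of the $l$th entry.

Given $i$ and $k$, use the sine entry with index $k$ modulo $K$. At the three points $x$, $x+wu$, and $x+2wu$, its values are $0$, $30\varepsilon$, and at most $120\varepsilon$. Since $2\cdot122/28^2<1/3$, condition (10) holds. Summing (11) over $j$ gives $n\ge cw^{-d}$, which is the second assertion.

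Now let the $S_j$ be unimodal. Assign neuron $j$ to $E_l$ if its chosen mode is at distance less than $1/4$ from $E_l$. Each neuron is assigned at most once. At distance at least $1/4$ from its mode, a unimodal distribution has density at most 4. Thus $v_{jl}\le\varepsilon$ unless $j$ is assigned to $E_l$.

For a constant entry, $8\varepsilon\le q_l\le23\varepsilon$ on $I$. If $n_l$ neurons are assigned to it, then (11) gives

$$7\varepsilon\le\sum_{j\text{ assigned to }E_l}v_{jl}\int_Ig_j\le n_l\,Cw^d\cdot23\varepsilon.$$

Summing over the $J$ constant entries yields $n\ge cJw^{-d}$, which is (5). ∎

## APPENDIX B: PROOF OF THEOREM 2

The domain is first divided into cells on which no conditional probability of an interval varies by much more than a factor of two. A small network is then built for each cell, and these networks are joined.

### A. Flat Sets

An *increment* is a function $p=F(y'|\cdot)-F(y|\cdot)$ with $-\infty\le y\le y'\le\infty$. It is nonnegative on $\mathbb R^d$.

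Let $\sigma$ be a convex body of diameter $\ell$. *Normal coordinates* for $\sigma$ are those given by John's theorem; a cube is mapped to $[-1,1]^d$. A unit vector in these coordinates has original length at most $\ell$.

Let $P$ be the Taylor polynomial of degree $r$ of $p$ at a point of $\sigma$. In normal coordinates, $|p-P|\le C\ell^s$ on $B_{6d}$. If $s>2$, also $|\nabla^2(p-P)|\le C\ell^s$ there. Since all norms on polynomials of degree at most $r$ are equivalent,

$$\max_{B_{6d}}p+\max|\text{coefficients of }P|\le C\big(\operatorname{avg}_\sigma p+\ell^s\big). \tag{12}$$

For $s>2$, the same bound holds for $\max_{B_{6d}}|\nabla^2p|$.

A set is *$\eta$-flat for $p$* if $p(x)\le2p(x')+\eta$ for all its points $x,x'$. It is *$\eta$-flat* if this holds for every increment. Flatness passes to subsets. Since $p(2x'-x)\ge0$,

$$p(x)-2p(x')\le p(x)-2p(x')+p(2x'-x), \tag{13}$$

so a bound on second differences implies flatness.

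An *affine subdivision* of $\sigma$ is a finite family of convex bodies $\{x\in\sigma:L_j(x)=\max_lL_l(x)\}$, where the $L_j$ are affine functions.

The next lemma is the source of the order three. Its use of sums of squares is in the spirit of [14], and its choice of tangent planes follows Dudley [15].

***Lemma 2:*** Let $s>2$ and $R\ge1$, and let $\sigma$ be a convex body of diameter $\ell$. Let $\mathcal P$ be a finite, possibly empty, family of increments whose maxima $M_p=\max_\sigma p$ satisfy $R^3\ell^s\le8d^{s/2}M_p$. Put $M=\sum_pM_p$. For $\sigma'\subset\sigma$, let $W(\sigma')$ be the sum of $\max_{\sigma'}p$ over those $p\in\mathcal P$ for which $\sigma'$ is not 0-flat.

a) There is an affine subdivision of $\sigma$ into at most $CR^d$ cells $\sigma'$, each satisfying $\sigma'-\sigma'\subset R^{-1}(\sigma-\sigma)$ and $W(\sigma')\le CR^{-3}M$.

b) If $\sigma$ is a cube and $R$ is an integer, the average of $W$ over its $R^d$ equal subcubes is at most $CR^{-3}M$.

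*Proof:* Work in normal coordinates. For $p\in\mathcal P$, choose $\xi_p=CR^{-3}M_p$ so that $|p-P|\le\xi_p$ on $B_{6d}$. The polynomial $f=(P+\xi_p)/M_p$ has coefficients bounded by $C$, and

$$0\le p\le M_pf\le p+2\xi_p\quad\text{on }B_{6d}. \tag{14}$$

Parametrize a line meeting $B_{2d}$ by arc length $t$ from its point nearest the origin. The segment $|t|\le4d$ lies in $B_{6d}$. By Lukács' theorem, $f=|\zeta|^2$ on this segment, with $\zeta=(U_1,\sqrt{16d^2-t^2}\,U_2)$. The coefficients of $U_1$ and $U_2$ are bounded, because $f$ is. Hence $|\zeta'|,|\zeta''|\le C$ for $|t|\le2d$. In particular, $\sqrt f$ is $C$-Lipschitz on $B_{2d}$.

For $u=(f+R^{-2})^{1/2}$, the Cauchy–Schwarz inequality gives

$$u''=\frac{|\zeta'|^2+\zeta\cdot\zeta''}{u}-\frac{(\zeta\cdot\zeta')^2}{u^3}\ge\frac{R^{-2}|\zeta'|^2}{u^3}-C.$$

Therefore $\phi_p=u+C|x|^2$ is smooth and convex on $B_{2d}$, its gradient is bounded by $C$, and along every line

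$$\phi_p''\ge R^{-2}|\zeta'|^2/u^3. \tag{15}$$

Let $\sigma'\subset\sigma$ be a convex body of diameter at most $2d/R$ in the present coordinates. Define

$$D(\phi)=\operatorname{avg}_{x,x'\in\sigma'}\Big[\phi(x)+\phi(x')-2\phi\Big(\frac{x+x'}2\Big)\Big].$$

This functional is linear, and it is nonnegative on convex functions. If $L\le\phi$ is affine, then $D(\phi)\le2\max_{\sigma'}(\phi-L)$.

Suppose $\sigma'$ is not 0-flat for $p$ and $\max_{\sigma'}p>12\xi_p$. Put $\mu=\max_{\sigma'}f$. By (14), $\min_{\sigma'}f\le2\mu/3$. The Lipschitz bound on $\sqrt f$ then gives $\mu\le CR^{-2}$, so $u\le C/R$ on $\sigma'$. Since $(f')^2\le4\mu|\zeta'|^2$, (15) implies $\phi_p''\ge cR(f')^2/\mu$ on every segment in $\sigma'$. Consequently,

$$D(\phi_p)\ge\frac{cR}{\mu}\operatorname{avg}_{x,x'\in\sigma'}\int_0^1\min(t,1-t)\Big[\frac d{dt}f\big(x+t(x'-x)\big)\Big]^2dt. \tag{16}$$

The average in (16) is affine invariant. In normal coordinates for $\sigma'$, it is at least $c$ times the same average over $B_1$. The latter is a positive definite quadratic form on polynomials of degree at most $r$ modulo constants. The average is thus at least $c(\max_{\sigma'}f-\min_{\sigma'}f)^2\ge c\mu^2$. It follows that

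$$\max_{\sigma'}p\le M_p\mu\le CR^{-1}M_pD(\phi_p).$$

Put $\Phi=|x|^2/2+\sum_p(M_p/M)\phi_p$, whose gradient is bounded by $C$ on $B_{2d}$. Adding the increments with $\max_{\sigma'}p\le12\xi_p$ gives

$$W(\sigma')\le CR^{-3}M+CR^{-1}M\,D(\Phi). \tag{17}$$

It remains to make $D(\Phi)$ of order $R^{-2}$.

For a), choose a maximal set of points $z_j\in\sigma$ whose images under $x\mapsto x+\nabla\Phi(x)$ are at least $1/R$ apart. There are at most $CR^d$ of them. Let $L_j$ be the tangent plane of $\Phi$ at $z_j$. By convexity, maximality, and the inequality $4a\cdot b\le|a+b|^2$, every $x\in\sigma$ has an index $j$ with

$$\Phi(x)-L_j(x)\le(x-z_j)\cdot\big(\nabla\Phi(x)-\nabla\Phi(z_j)\big)\le R^{-2}/4.$$

On the cell $\sigma'$ where a given $L_j$ is largest, therefore,

$$|x-z_j|^2/2\le\Phi(x)-L_j(x)\le R^{-2}/4.$$

Hence $\sigma'-\sigma'\subset B_{2/R}\subset R^{-1}(\sigma-\sigma)$ and $D(\Phi)\le R^{-2}/2$. By strict convexity, the cell contains a neighborhood of $z_j$ in $\sigma$, so it is a convex body. Now (17) proves a).

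For b), put $a=d/R$. A subcube with center $z$ lies in the convex hull of the points $z\pm ae_i\in B_{2d}$, where $e_i$ are the coordinate vectors. Subtracting the tangent plane at $z$ gives

$$D(\Phi)\le2\sum_i\big[\Phi(z+ae_i)+\Phi(z-ae_i)-2\Phi(z)\big]\le2a\sum_i\int_{-a}^a\partial_i^2\Phi(z+te_i)\,dt.$$

Along a row of $R$ subcubes in direction $e_i$, the integration segments overlap at most $d+1$ times. Since $\nabla\Phi$ is bounded, the $i$th integrals along that row have sum at most $C$. The average of $D(\Phi)$ is thus at most $Ca/R\le CR^{-2}$, and (17) proves b). ∎

### B. Repeated Subdivision

Lemma 2 is now iterated, in the manner of the hierarchical cuttings of [16]. For $s>2$ and integers $1\le k\le\frac12\log_2(1/\varepsilon)$, put

$$H_k=(\varepsilon4^k)^{1/s}\le1,\qquad\rho_k=2^{-k}H_k=\varepsilon^{1/s}2^{-k(s-2)/s}. \tag{18}$$

***Lemma 3:*** There are constants $C_1,C_2\ge1$ such that the following holds for every cube $Q$ of side $H_k$, with $\eta=C_1\Lambda\varepsilon$ and $\delta_k=\Lambda^{C_2}8^{-k}/\varepsilon$.

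a) If $\delta_k\le1$, repeated affine subdivision splits $Q$ into at most $\Lambda^C2^{kd}$ cells, each $\eta$-flat and of diameter at most $\sqrt d\,\rho_k$.

b) Among the $2^{kd}$ equal subcubes of $Q$, the fraction that are not $\eta$-flat is at most $\delta_k$.

*Proof:* Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Cut the $y$-axis into $2^J$ intervals of equal mass under the continuous distribution function $\operatorname{avg}_QF(y|\cdot)$. Call an increment *dyadic* if it belongs to a dyadic block of these intervals. The dyadic increments sum to $J+1$. Every increment is a sum of at most $2J$ dyadic increments and at most two remainders whose averages on $Q$ are at most $\varepsilon$.

Define

$$k_0=0,\qquad k_{i+1}=\min\big\{k,\;k_i+1+\lfloor(s-2)k_i/3\rfloor\big\},\qquad R_i=2^{k_{i+1}-k_i}.$$

This sequence reaches $k$ after $T\le C\log(k+1)$ steps, so $C^T\le\Lambda^C$.

Starting from $Q$ at level 0, subdivide each cell of level $i$ by Lemma 2 with $R=R_i$. Use part a) throughout for assertion a), and part b) throughout for assertion b). The family $\mathcal P$ consists of the *active* dyadic increments, defined as follows. An increment is active on $Q$ if $\operatorname{avg}_Qp>\varepsilon4^k$. It is active on a cell $\sigma$ of level $i\ge1$ if it is active on the parent, $\sigma$ is not 0-flat for it, and

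$$\operatorname{avg}_\sigma p>\varepsilon4^{k-k_i}. \tag{19}$$

A cell of level $i$ has diameter $\ell\le\sqrt d\,2^{-k_i}H_k$. Since $R_i^3\le8\cdot2^{(s-2)k_i}$, one has $R_i^3\ell^s\le8d^{s/2}\varepsilon4^{k-k_i}$. The hypothesis of Lemma 2 is therefore satisfied.

Let $V(\sigma)$ be the sum of $\max_\sigma p$ over the increments active on $\sigma$. By (12), $V(Q)\le C(J+1)$. On every child, $V\le W$. Hence at level $T$

$$V\le C^{T+1}(J+1)\,8^{-k}\le\delta_k\varepsilon$$

for a suitable $C_2$. This holds for each cell in case a), and on average in case b). By (19), a final cell with an active increment has $V>\varepsilon$. There are thus no such cells in case a), and their fraction is at most $\delta_k$ in case b). The number of cells in case a) is at most $C^T2^{kd}$.

It remains to show that a final cell $\tau$ with no active increment is $\eta$-flat. For each dyadic increment $p$, there is an ancestor $\sigma$ of $\tau$, possibly $Q$ or $\tau$ itself, which is 0-flat for $p$ or on which (19) fails. In the first case, $\tau$ is 0-flat for $p$.

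In the second case, let $i$ be the level of $\sigma$. Since $\ell^s\le C\varepsilon4^{k-k_i}$, the second-derivative form of (12) gives $|\nabla^2p|\le C\varepsilon4^{k-k_i}$ on $B_{6d}$, in normal coordinates for $\sigma$. In those coordinates $\tau$ has diameter at most $2d\,2^{k_i-k}$, because $\tau-\tau\subset2^{k_i-k}(\sigma-\sigma)$. By (13), $\tau$ is $C\varepsilon$-flat for $p$.

The same argument with $\sigma=Q$ applies to the two remainders. Summation shows that $\tau$ is $C(2J+2)\varepsilon$-flat for every increment. ∎

### C. A Network for One Cell

From now on $\eta=C_1\Lambda\varepsilon$, with $C_1=1$ if $s\le2$.

***Lemma 4:*** There is $\theta\asymp1/\Lambda$, $\theta\le1$, with the following property. Let $\sigma$ be an $\eta$-flat convex body whose diameter satisfies $\ell^s\le\eta$, and let $z\in\sigma$. Then there are $N\le\Lambda^C/\varepsilon$ pairs $(a_j,y_j)$ such that

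$$G_z(y|x)=\frac{\sum_{j=1}^Ne^{a_j\cdot(x-z)}\,\mathbf 1\{y_j\le y\}}{\sum_{j=1}^Ne^{a_j\cdot(x-z)}} \tag{20}$$

is within $C\eta$ of $F(y|x)$ for all $y$ and all $x\in z+\theta(\sigma-\sigma)$.

*Proof:* The form (20) is preserved by affine changes of coordinates. Use normal coordinates, translated so that $z=0$.

Let $J=\lceil1/\eta\rceil$, and choose $-\infty=t_0<\dots<t_J=\infty$ with $F(t_l|z)=l/J$. Let $p_l$ be the increment over $(t_{l-1},t_l]$ and $P_l$ its Taylor polynomial at $z$. Then $P_l(0)=1/J$ and $\sum_lP_l=1$. Flatness gives $p_l\le3\eta$ on $\sigma$. By (12), the coefficients of $P_l$ are at most $C/J$, and $p_l\le C\eta$ on $\sigma-\sigma$.

Consider the product logistic density $\psi(a)=\prod_{i=1}^d\kappa S'(\kappa a_i)$. Each derivative of $S'$ is bounded in absolute value by a constant times $S'$. Hence, for a sufficiently small $\kappa=\kappa(d,s)$,

$$\psi_l:=P_l(-\partial)\psi\ge(1-C\kappa)\psi/J\ge0,\qquad\sum_l\psi_l=\psi.$$

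For $\|x\|_\infty\le\kappa/2$, integration by parts gives

$$\int e^{a\cdot x}\psi_l(a)\,da=P_l(x)Z(x),\qquad Z(x)=\int e^{a\cdot x}\psi(a)\,da\in[1,C]. \tag{21}$$

Put $A=2\Lambda/\kappa$ and $\theta=1/(2dA)$. Every $x\in\theta(\sigma-\sigma)$ then satisfies $\|x\|_\infty\le1/A\le\kappa/2$. The region $\|a\|_\infty>A$ contributes at most $Ce^{-\kappa A/2}=C\varepsilon$ to $Z(x)$.

Let $\nu$ be the probability measure on $[-A,A]^d\times\{1,\dots,J\}$ with density proportional to $\psi_l(a)$. Its normalizing constant is $1-O(\varepsilon)$. Rescale $a$ to the unit cube, encode $l$ as $l/J$, and apply the discrepancy theorem. Round the last coordinates of the resulting points up to positive multiples of $1/J$. This gives $N\le\Lambda^C/\varepsilon$ points $(a_j,l_j)$ whose joint distribution function is within $\varepsilon$ of that of $\nu$.

For scalars $b\in[-A,A]$ and $|v|\le1/A$,

$$e^{bv}=e^{Av}-\int_{-A}^A\mathbf 1\{b\le t\}\,ve^{tv}\,dt.$$

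Multiplying over coordinates expresses $e^{a\cdot x}\mathbf 1\{l\le k\}$ as a signed mixture of indicators of lower orthants, with total variation at most $C$. Together with (21), this yields

$$\frac1N\sum_je^{a_j\cdot x}\mathbf 1\{l_j\le k\}=Z(x)\sum_{l\le k}P_l(x)+O(\varepsilon),\qquad 0\le k\le J. \tag{22}$$

The polynomial $\sum_{l\le k}P_l$ is the Taylor polynomial of $F(t_k|\cdot)$. Dividing (22) by its case $k=J$ therefore gives a ratio within $C\eta$ of $F(t_k|x)$.

Choose $y_j\in(t_{l_j-1},t_{l_j})$. For $t_k\le y<t_{k+1}$, the value (20) lies between the ratios for $k$ and $k+1$. Likewise, $F(y|x)$ lies between $F(t_k|x)$ and $F(t_{k+1}|x)$, which differ by $p_{k+1}(x)\le C\eta$. ∎

### D. Equal Weights

Assume $d(s-2)\le3s$. Let $\varrho(x)$ be the largest radius, not exceeding $\varepsilon^{1/s}$, of an $\eta$-flat closed ball centered at $x$. The function $\varrho$ is 1-Lipschitz. It will first be shown that

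$$\int_I\varrho^{-d}\le\Lambda^C\varepsilon^{-d/s_*}. \tag{23}$$

If $s\le2$, (13) gives $\varrho=\varepsilon^{1/s}$, and (23) follows.

If $s>2$, (13) gives $\varrho\ge\sqrt\varepsilon$. Apply Lemma 3b) to a uniformly shifted grid of cubes of side $H_k$. The cubes meeting $I$ have total volume at most $3^d$. For each $x$, the ball of radius $\rho_k/4$ about $x$ lies inside one subcube with probability $2^{-d}$. If also $\varrho(x)<\rho_k/4$, that subcube is not $\eta$-flat. Hence

$$\operatorname{vol}\{x\in I:\varrho(x)<\rho_k/4\}\le C\delta_k.$$

Let $k_-=\lceil\frac13\log_2(1/\varepsilon)\rceil$ and $k_+=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. By (18), $\rho_{k_-}\asymp\varepsilon^{1/s_*}$ and $\rho_{k_+}\asymp\sqrt\varepsilon$. Therefore

$$\int_I\varrho^{-d}\le C\rho_{k_-}^{-d}+C\sum_{k=k_-}^{k_+}\delta_k\rho_k^{-d}.$$

Successive terms of the sum have ratio $2^{d(s-2)/s-3}\le1$, and $\delta_{k_-}\le\Lambda^{C_2}$. This proves (23).

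Put $\theta'=\theta/4$, and choose a maximal set of sites $z_i\in I$ such that

$$|z_i-z_l|\ge\theta'\min\{\varrho(z_i),\varrho(z_l)\},\qquad i\ne l.$$

By the Lipschitz property, the balls of radii $\theta'\varrho(z_i)/4$ about the sites are disjoint, and $\varrho\le2\varrho(z_i)$ on the $i$th ball. At least a fraction $2^{-d}$ of each ball lies in $I$. The number of sites is thus at most $C\theta^{-d}\int_I\varrho^{-d}\le\Lambda^C\varepsilon^{-d/s_*}$.

Apply Lemma 4 to the ball of radius $\varrho(z_i)$ about each $z_i$, obtaining pairs $(a_{ij},y_{ij})$. By maximality, every $x\in I$ has a site within $\theta'\varrho(x)$. Call a site *near* to $x$ if it is within $2\theta'\varrho(x)$. A near site satisfies $\varrho(z_i)\ge\varrho(x)/2$, and hence $|x-z_i|\le\theta\varrho(z_i)$. Its network $G_{z_i}$ therefore has error at most $C\eta$ at $x$.

Place equally weighted neurons at $(x_{ij},y_{ij})$, where $x_{ij}=z_i+h^2a_{ij}$, and for the moment use unit steps in place of the sigmoids. Then

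$$e^{-|x-x_{ij}|^2/2h^2}=e^{-|x-z_i|^2/2h^2}\;e^{a_{ij}\cdot(x-z_i)}\;e^{-h^2|a_{ij}|^2/2}.$$

As $h\to0$, the last factor tends to 1. Up to a uniformly vanishing error, the network is thus a convex combination of the $G_{z_i}$. A site that is not near is farther from $x$ than the nearest site by at least $\theta'\min_I\varrho>0$, so its weight tends to zero uniformly on $I$. The error is therefore at most $C\eta$ for all small $h$.

Replacing the steps by sigmoids convolves the network in $y$ with the logistic law of scale $h$. Convolution does not increase the norm (1). Moreover, $F(y|x)$ is uniformly continuous in $y$, uniformly for $x\in I$, by compactness of $I$ and equicontinuity in $x$. The convolution of $F$ therefore tends to $F$, and the additional error vanishes as $h\to0$.

The resulting equal-weight network has error at most $C\Lambda\varepsilon$ and at most $\Lambda^C\varepsilon^{-1-d/s_*}$ neurons. Replacing $\varepsilon$ by $c\varepsilon/\Lambda$ proves (6) in this case.

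### E. Positive Weights

Only $s>2$ remains to be considered. Let $k$ be the least integer with $\delta_k\le1$. For small $\varepsilon$ it lies in the range of (18), and $\rho_k\ge\Lambda^{-C}\varepsilon^{1/s_*}$.

Cover $I$ by a block of at most $(2/H_k)^d$ grid cubes of side $H_k$. The grid is an affine subdivision of the block, being the Voronoi diagram of the cube centers. Apply Lemma 3a) to each cube. Subdivide each resulting cell $\sigma$ once more by Lemma 2a), with $\mathcal P$ empty and $R=1/\theta$.

There are at most $\Lambda^C\varepsilon^{-d/s_*}$ final pieces. Each lies in $z+\theta(\sigma-\sigma)$ for any of its points $z$. Lemma 4 therefore gives a network with step outputs and error at most $C\eta$ on that piece.

These networks can be joined without adding neurons by sharpening the gates, a device also used in [3]. Suppose the functions $L_j$ subdivide a convex body into cells $\sigma_j$, and that $G_j$ has error at most $E$ on $\sigma_j$. Multiply all the exponentials of $G_j$ by $e^{tL_j(x)}$ and pool the neurons. The result is a convex combination of the $G_j$.

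The function $\sup_y|G_j(y|x)-F(y|x)|$ is continuous in $x$. For any $E'>E$, the part of the body where it is at least $E'$ is thus compact and disjoint from $\sigma_j$. On that set the weight of $G_j$ tends uniformly to zero as $t\to\infty$. The pooled error is hence at most $E+o(1)$.

Working upward through the finite tree of subdivisions gives one network with gates as in (4), step outputs, and error at most $C\eta$ on $I$. For any $h>0$, its gates coincide with those of (3) when

$$x_j=h^2a_j,\qquad c_j=\exp\big(b_j+h^2|a_j|^2/2\big).$$

Sigmoids are introduced, and $\varepsilon$ is rescaled, as in the equal-weight case. ∎

## APPENDIX C: PROOF OF THEOREM 3

Observe that $\gamma=(1+d/s_*)\,s/(2s+d)$.

For 1), suppose the risk is at most $A\varepsilon_m$ for all large $m$. Apply Theorem 1 with $\varepsilon=2A\varepsilon_m$. If $n_m<c\varepsilon^{-1-d/s_*}$, every possible output of the rule has error greater than $2A\varepsilon_m$ for the target of that theorem. This contradicts the risk bound, so 1) follows.

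For 2), a standard pilot estimator is used. Divide $I$ into equal cubes $Q$ of side $b\asymp(\log m/m)^{1/(2s+d)}$. On each cube, take a basis of polynomials $\chi$ of degree at most $r$ that is orthonormal for $\operatorname{avg}_Q$. These polynomials are bounded by $C$ on $Q$. The projection of $F(y|\cdot)$ on their span therefore has uniform error at most $Cb^s\le C\varepsilon_m$. Estimate its coefficients without bias by

$$\frac1{mb^d}\sum_{i=1}^m\chi(X_i)\,\mathbf 1\{X_i\in Q,\;Y_i\le y\}. \tag{24}$$

Split $\chi$ into its positive and negative parts. Each resulting sum is nondecreasing in $y$, has bounded terms, and has variance at most $Cmb^d$. Its expectation is continuous in $y$. There are thus at most $m+1$ points of the extended $y$-axis, including $\pm\infty$, between which the expectation increases by at most $C$.

Apply Bernstein's inequality at these points, take a union bound over the points, cubes, and basis functions, and use monotonicity in between. With probability at least $1-1/m$, all the coefficients (24) have error at most

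$$C\sqrt{\log m/(mb^d)}\le C\varepsilon_m,$$

uniformly in $y$. On this event the pilot estimator is within $C\varepsilon_m$ of $F$.

The class $\mathcal F_s$ is separable under (1), since its members restrict to continuous functions on the compact set $[-\infty,\infty]\times I$. Fix a dense sequence in it. For each member, fix an equal-weight network from Theorem 2 with $\varepsilon=\varepsilon_m$. The training rule selects the first member whose distance from the pilot is within $1/m$ of the infimum, and outputs its network.

This rule is measurable and uses at most $m^\gamma(\log m)^C$ neurons. Its error is at most $C\varepsilon_m$ on the event above and at most 1 otherwise, so it has full accuracy.

Finally, (7) shows that $\gamma-1$ has the sign of $d(s-2)-3s$. The remaining assertions follow from 1) and 2). ∎
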